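\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\PL{\mathcal{P}}
\def\eps{\varepsilon}
\def\dd{\mathop{}\!d}
\def\half{\tfrac12}
\def\abs#1{\lvert#1\rvert}
\def\norm#1{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Longest-path gradient flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a smooth Polyak--\L ojasiewicz risk with condition number $\kappa$, the worst ratio between the length of a gradient trajectory and the initial distance to the minimizers was placed by Gupta, Balakrishnan and Ramdas between $\widetilde\Omega(\min\{\kappa^{1/4},\sqrt d\})$ and $O(\sqrt\kappa)$. We prove that it is $\sqrt{\kappa/2}+O(\kappa^{-1/2})$ in every dimension $d\ge2$, for gradient flow and for gradient descent with steps at most $1/L$. The leading term is the same if the minimizer is required to be unique. We also find the worst ratio between the length of a flow line and its diameter: it has order $\sqrt\kappa$ for $d\ge3$, and $\sqrt\kappa/\log\kappa$ in the plane. The proofs take the risk as the independent variable, so that the length depends only on the dissipation schedule. The constant then comes from a one-dimensional variational problem, and the logarithm from a sharp quantitative Sard theorem.
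\end{abstract}

\maketitle

\section{Introduction}

On the risk $E(w)=\half\abs w^2$ the gradient flow $\dot w=-\nabla E(w)$ runs along a segment, so the length $\ell$ of its trajectory equals the initial distance $r$ to the minimizer. On a quadratic risk with condition number $\kappa$ the trajectory bends, but only a little: the worst ratio $\ell/r$ has order $\sqrt{\log\kappa}$ \cite{gupta}. The risks of overparameterized networks are not convex, and in their analysis convexity is commonly replaced by the Polyak--\L ojasiewicz inequality \cite{polyak,loj}. Bounds on $\ell$ then serve to keep the weights inside the region where the inequality holds \cite{oymak,chatterjee}.

Let $\PL_d(\kappa)$, $\kappa\ge1$, be the class of functions $E\colon\R^d\to[0,\infty)$ with $S:=\{E=0\}\ne\emptyset$ such that, for some $L,\mu>0$ with $L/\mu=\kappa$,
\begin{equation}\label{eq:PL}
  \nabla E\ \hbox{is $L$-Lipschitz}\,,\qquad \abs{\nabla E}^2\ge2\mu E\,.
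\end{equation}
Put $r=\dist(w_0,S)$. By \emph{gradient descent} we mean $w_{k+1}=w_k-\eta_k\nabla E(w_k)$ with any steps $0<\eta_k\le1/L$ of divergent sum; its length is $\ell=\sum_k\abs{w_{k+1}-w_k}$. How large can $\ell/r$ be?

Our starting point is the idea of Betti, Gori, Melacci and Zhao \cite{betti}, who describe a gradient trajectory by its \emph{dissipation schedule} $u$. The risk $e(t)=E(w(t))$ obeys $\dot e=-u(e)$ and the arrival time is $\int_0^{e_0}\dd e/u$. The landscape has thus disappeared, and the best schedule solves a variational problem in one variable. For gradient flow, $u(e)$ is the value of $\abs{\nabla E}^2$ where the trajectory has risk $e$. Running the same curve at unit speed changes the schedule into $\sqrt u$ and the arrival time into the length:
\begin{equation}\label{eq:length}
  \ell=\int_0^{e_0}\frac{\dd e}{\sqrt{u(e)}}
  \le\int_0^{e_0}\frac{\dd e}{\sqrt{2\mu e}}=\sqrt{\frac{2e_0}\mu}\,.
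\end{equation}
Since $e_0\le Lr^2/2$, this gives the classical bound $\ell\le\sqrt\kappa\,r$ \cite{loj,bolte}. Gupta, Balakrishnan and Ramdas \cite{gupta} proved $\ell=O(\sqrt\kappa)\,r$ for gradient descent, improving on \cite{oymak}. They also constructed risks with $\ell/r=\widetilde\Omega(\min\{\kappa^{1/4},\sqrt d\})$, and left the gap open. To our knowledge these are still the best bounds; later sharp results for this class concern oracle complexity \cite{yue} and contraction rates \cite{rates}. We close the gap by asking the question opposite to that of \cite{betti}: what is the slowest schedule that a landscape can produce?

\begin{theorem}\label{thm:main}
Let $\kappa\ge1$.
\begin{itemize}
\item[\textup{(a)}] For every $E\in\PL_d(\kappa)$, gradient flow satisfies
\[
  \ell^2\le\frac{\kappa+\sqrt{\kappa^2+8\kappa}}4\,r^2\le\Bigl(\frac\kappa2+1\Bigr)r^2\,.
\]
\item[\textup{(b)}] For every $E\in\PL_d(\kappa)$, gradient descent satisfies $\ell^2\le(\frac\kappa2+2)\,r^2$.
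\item[\textup{(c)}] If $d\ge2$, there are $E\in\PL_d(\kappa)$ and $w_0\notin S$ for which both dynamics have $\ell^2=(\frac\kappa2+\frac12)\,r^2$.
\end{itemize}
\end{theorem}

\begin{corollary}[the worst ratio]
For both dynamics and every $d\ge2$, the supremum of $\ell/r$ over $\PL_d(\kappa)$ is $\sqrt{\kappa/2}+O(\kappa^{-1/2})$.
\end{corollary}

In the example of (c) the trajectory is unstable and $S$ is not convex, whereas \cite{gupta} works with convex $S$. Neither feature matters for the leading term.

\begin{theorem}\label{thm:unique}
Let $\eps>0$. For all large $\kappa$ there are a $C^\infty$ risk $E\in\PL_2(\kappa)$ with $S=\{0\}$ and a nonempty open set of initial points from which both dynamics have $\ell\ge(1-\eps)\sqrt{\kappa/2}\;r$.
\end{theorem}

These trajectories are long because they travel far. A long trajectory confined to a ball is harder to produce, and here the dimension matters. Let $\xi_d(\kappa)$ be the supremum of length divided by diameter over the nonconstant flow trajectories of risks in $\PL_d(\kappa)$.

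\begin{theorem}\label{thm:confined}
For $\kappa\ge2$, up to absolute constant factors,
\[
  \xi_2(\kappa)\asymp\frac{\sqrt\kappa}{\log\kappa}\,,\qquad
  \xi_d(\kappa)\asymp\sqrt\kappa\quad\hbox{for every }d\ge3\,.
\]
\end{theorem}

Section~\ref{sec:ridge} builds the examples of Theorems~\ref{thm:main}(c) and~\ref{thm:unique}. Section~\ref{sec:proof} bounds $r$ from below by a functional of the schedule and minimizes it. Section~\ref{sec:confined} proves Theorem~\ref{thm:confined}, and Section~\ref{sec:compare} compares the results with the earlier bounds. Dividing $E$ by $L$ only changes the unit of time, so we take $L=1$ and $\mu=1/\kappa$ unless stated otherwise.

\section{The extremal shape: a ridge}\label{sec:ridge}

Let us first guess the answer. Equality in \eqref{eq:length} requires $u(e)=2\mu e$, so for large $\kappa$ the landscape is almost flat at $w_0$. To descend from a flat point to a flat point within distance $r$, the best one can do is to use curvature $-1$ for half of the way and $+1$ for the other half. This allows $e_0=r^2/4$ instead of $r^2/2$, and \eqref{eq:length} becomes $\sqrt{\kappa/2}\,r$. So we look for a gently sloping ridge with steep sides.

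\begin{proposition}\label{prop:ridge}
Let $s=\sqrt{2\mu/(1+\mu)}$, $c=\sqrt{1-s^2}$, $a=\sqrt{\mu(1-\mu)/2}$ and
\[
  E(x,y)=\frac12\bigl(sx-c\abs y\bigr)_+^2-\frac1{1+\mu}\bigl(ax-\abs y\bigr)_+^2\,.
\]
Then $E\in\PL_2(\kappa)$, and from $w_0=(1,0)$ both dynamics have $\ell=1$ and $r=s$.
\end{proposition}

\begin{proof}
For $\mu=1$ we have $E=\half x_+^2$ and the claim is clear. Let $\mu<1$. Since $ca<s$, both terms are active on the cone $\{\abs y<ax\}$, and expanding the squares gives
\[
  E=\half(\mu x^2-y^2)>0\,,\qquad \abs{\nabla E}^2=\mu^2x^2+y^2\ge2\mu E
\]
there. Outside the cone $E=\half(sx-c\abs y)_+^2$, so $\abs{\nabla E}^2=2E$.

The function is $C^1$ off the axis $y=0$. It is a polynomial near the positive half-axis, vanishes near the negative one, and is homogeneous of degree two. So it is $C^1$ everywhere, and it is piecewise quadratic with Hessians of norm at most $1$. This proves \eqref{eq:PL}. The set $S=\{sx\le c\abs y\}$ has distance $s$ from $w_0$. On the positive half-axis $\nabla E=(\mu x,0)$, so both dynamics move monotonically along it to the origin.
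\end{proof}

As $1/s^2=(\kappa+1)/2$, this is Theorem~\ref{thm:main}(c); for $d>2$ we let $E$ ignore the other variables. To have a single minimizer, we replace the ridge by a ledge which leads away from the origin, and let a valley lead back.

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Fix $0<\delta<\frac14$ and put $I=[0,\half-\delta]$, $b=\sqrt2+\delta$. Choose smooth functions on $\R$ as follows.
\begin{itemize}
\item $\beta$ is even, $\beta(y)=y^2$ near $0$, $\beta'>0$ on $(0,b)$, $\beta=1$ on $[b,\infty)$, and $\abs{\beta''}\le2$. This is possible because the tent $2\min\{y,b-y\}$ over $[0,b]$ has area $b^2/2>1$.
\item $\omega$ is even and vanishes on $[0,b]$, $0<\omega''\le1$ on $(b,\infty)$, and $\omega''=1$ near infinity.
\item $A(X)=\half-X$ on $I$ and $\delta/2\le A\le\half+\delta$; $B$ vanishes exactly on $I$ and $0\le B\le\delta$. Both are constant near $\pm\infty$.
\end{itemize}
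For small $m>0$ let $E(x,y)=F(mx,y)$, where
\[
  F(X,y)=\frac{X^2}2+A(X)\beta(y)+B(X)\frac{y^2}{1+y^2}+\omega(y)\,.
\]
Then $S=\{0\}$. All second derivatives of $F$ are bounded and $\abs{F_{yy}}\le1+4\delta$, so we may take $L=1+5\delta$ when $m$ is small.

We claim that we may take $\mu=(1-\delta)m^2$, that is,
\begin{equation}\label{eq:PLF}
  F_X^2+m^{-2}F_y^2\ge2(1-\delta)F\,.
\end{equation}
On $I\times\{\pm b\}$ we have $F_X^2=2F=(1-X)^2>0$. So \eqref{eq:PLF} holds in an open neighbourhood $U$ of this set, whatever $m$. Outside $U$ we have $\abs{F_y}\ge c_1\abs y$ for some $c_1>0$. Indeed all terms of $F_y$ have the sign of $y$; the term $A\beta'$ gives the bound for small $\abs y$, and $\omega'$ for large $\abs y$; in between $F_y\ne0$, and compactness applies because $A$ and $B$ are constant near $\pm\infty$. Moreover $2F\le X^2+Cy^2$ and $\abs{F_X-X}\le C\abs y$ everywhere. Outside $U$ the left side of \eqref{eq:PLF} is therefore at least
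\[
  (1-\delta)X^2+\bigl(c_1^2m^{-2}-C^2/\delta\bigr)y^2\,,
\]
which proves the claim for small $m$.

In the region $\{mx\in I,\ y\ge b\}$ we have $-\nabla E=(m(1-mx),-\omega'(y))$, with $0\le\omega'(y)\le y-b$. Hence either dynamics, started in $(0,\delta)\times(b,b+\delta)$, can leave the region only through the side $mx=\half-\delta$. It must leave, because its risk tends to zero and so it converges to the origin. Thus
\[
  \ell\ge\frac{1-2\delta}m-\delta\,,\qquad r\le\sqrt2+3\delta\,,\qquad
  \kappa=\frac{1+5\delta}{(1-\delta)m^2}\,.
\]
It remains to take $\delta$ small, and then any sufficiently small $m$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Only (a) and (b) are left. Place the origin at a point of $S$ nearest to $w_0$, so that $\abs{w_0}=r$, $E(0)=0$ and $\nabla E(0)=0$. The trajectory need not converge to this point.

\subsection{Eliminating the landscape}

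Let $e=E(w)$, $g=\nabla E(w)$ and $z=(w+g)/2$. Smoothness, used at $w$ and at $0$, gives
\[
  e+\langle g,z-w\rangle-\half\abs{z-w}^2\le E(z)\le\half\abs z^2\,,
\]
which rearranges to
\begin{equation}\label{eq:two-point}
  -2\langle g,w\rangle\le\abs w^2-4e-\abs g^2\,.
\end{equation}
This is a case of the interpolation inequality for smooth functions \cite{taylor}. Along the flow, its left side is the derivative of $\abs w^2$. Multiplying by $\exp(-t)$ and integrating, we obtain
\begin{equation}\label{eq:budget}
  r^2\ge\int_0^\infty\exp(-t)\bigl(4e(t)+u(e(t))\bigr)\dd t\,.
\end{equation}
The right side depends only on the schedule, as does $\ell$.

\subsection{The variational problem}

Let $v(t)$ be the length still to be travelled at time $t$. Then $v(0)=\ell$ and $\dot v^2=u(e(t))$, and \eqref{eq:length} applied from time $t$ gives $e(t)\ge\mu v(t)^2/2$. So \eqref{eq:budget} implies
\[
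  r^2\ge J(v):=\int_0^\infty\exp(-t)\bigl(\dot v^2+2\mu v^2\bigr)\dd t\,.
\]
The Euler--Lagrange equation of $J$ is $\ddot v-\dot v=2\mu v$. Its bounded solutions are the multiples of $\exp(-pt)$, where $p>0$ solves $p^2+p=2\mu$. They minimize $J$ for given $v(0)$, because
\[
  \exp(-t)\bigl(\dot v^2+2\mu v^2\bigr)
  =\exp(-t)(\dot v+pv)^2-\frac{\dd}{\dd t}\bigl(p\exp(-t)v^2\bigr)\,.
\]
Since $v$ is bounded, integration gives $r^2\ge p\ell^2$. Part (a) follows from
\[
  \frac1p=\frac{\kappa+\sqrt{\kappa^2+8\kappa}}4=\frac\kappa2+\frac1{1+p}\,.
\]

\subsection{Gradient descent}

We first show that \eqref{eq:length} survives discretization with no loss in the constant. The argument follows the gradient uphill, a device also used for inequalities of type \eqref{eq:PL} in \cite{masiha}.

\begin{lemma}\label{lem:step}
Let $\varphi=\sqrt{2E/\mu}$, $g=\nabla E(w)$ and $w^+=w-\eta g$ with $0<\eta\le1$. Then $\eta\abs g\le\varphi(w)-\varphi(w^+)$.
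\end{lemma}

\begin{proof}
From $0\le E(w-g)\le E(w)-\half\abs g^2$ we get $\eta\abs g\le\varphi(w)$, which settles the case $E(w^+)=0$. Otherwise, follow the unit field $\nabla E/\abs{\nabla E}$ from $w^+$ for a time $\eta\abs g$, arriving at $z$. This is possible because $E$ increases, so the gradient stays away from zero. By \eqref{eq:PL}, $\abs{\nabla\varphi}\ge1$ along the way, whence $\varphi(z)\ge\varphi(w^+)+\eta\abs g$. On the other hand $\abs{z-w^+}\le\eta\abs g$, so
\[
  E(z)-E(w)\le\langle g,z-w\rangle+\frac{\abs{z-w}^2}{2\eta}
  =\frac{\abs{z-w^+}^2-\eta^2\abs g^2}{2\eta}\le0\,.\qedhere
\]
\end{proof}

Let $e_k=E(w_k)$ and let $v_k$ be the length remaining from $w_k$. By the lemma $v_k$ is finite, $v_k\to0$, and $e_k\ge\mu v_k^2/2$. Write $\eta=\eta_k$ and $g=\nabla E(w_k)$. By \eqref{eq:two-point} and the descent inequality $e_k\ge e_{k+1}+\frac\eta2\abs g^2$,
\begin{align}
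  (1+\eta)\abs{w_k}^2-\abs{w_{k+1}}^2
  &\ge4\eta e_k+\eta(1-\eta)\abs g^2\notag\\
  &\ge2\mu\eta\,v_{k+1}^2+\eta(1+\eta)\abs g^2\,.\label{eq:discrete}
\end{align}
Put $q=(\frac\kappa2+2)^{-1}=2\mu/(1+4\mu)$. Then
\[
  (1+\eta)q\Bigl(\frac1{q+2\mu\eta}+\frac\eta{1+\eta}\Bigr)
  =1-\frac{4\mu\eta}{1+\eta+4\mu\eta}+\eta q\le1\,,
\]
since $1+\eta+4\mu\eta\le2(1+4\mu)$. The Cauchy--Schwarz inequality applied to $v_k=v_{k+1}+\eta\abs g$ therefore gives
\[
  (1+\eta)q\,v_k^2\le(q+2\mu\eta)v_{k+1}^2+\eta(1+\eta)\abs g^2\,.
\]
Together with \eqref{eq:discrete}, this says that $D_k:=\abs{w_k}^2-qv_k^2$ satisfies $D_{k+1}\le(1+\eta_k)D_k$. If $D_0$ were negative, we would have $-qv_k^2\le D_k\le D_0<0$ for all $k$, contradicting $v_k\to0$. So $r^2\ge q\ell^2$, which is (b). \qed

\section{Proof of Theorem~\ref{thm:confined}}\label{sec:confined}

A trajectory converges to a point of $S$, so its diameter is at least $r$, and $\xi_d(\kappa)\le\sqrt\kappa$. By \eqref{eq:length}, this order can be reached only if the schedule is slow on a set of risk levels of measure bounded below. We are thus led to measure sets of nearly critical values.

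\subsection{Slow levels in the plane}

For an integer $n\ge0$, let $M(n)$ be the supremum of the Lebesgue measure of $E(Z)$, where
\[
  Z=\{w\in[0,1]^2:\ \abs{\nabla E(w)}\le2^{-n}\}\,,
\]
over all $E\colon\R^2\to\R$ with $1$-Lipschitz gradient. The sequence $M$ is nonincreasing. If $Z\ne\emptyset$ then $\abs{\nabla E}\le1+\sqrt2$ on the square, so $M(n)\le4$. By the scaling $h^{-2}E(h\,\cdot)$, the part of $Z$ in a square of side $h=2^{-i}$, $i\le n$, has an image of measure at most $h^2M(n-i)$.

\begin{proposition}\label{prop:sard}
$M(n)\le2^{25}/n^2$ for all $n\ge1$.
\end{proposition}

\begin{proof}
For $n<24$ this follows from $M\le4$. Let $n\ge24$.

\emph{Choice of a scale.} The function $\phi=\abs{\nabla E}$ is $1$-Lipschitz. Put $\phi_t=\phi\,\mathbf 1_{\{\phi\le t\}}$. Pointwise $\sum_j2^j\phi_{2^{-j}}\le2$, and there are at least $n/16$ integers $j$ in $[n/8,n/4]$. So for one of them $t=2^{-j}\le\frac18$ satisfies
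\[
  \int_{[0,1]^2}\phi_t\le\frac{32\,t}n\,.
\]
Divide the unit square into \emph{cells}, squares whose side $\rho$ is the power of two in $(2^{-12}nt,2^{-11}nt]$.

\emph{Good points.} Call a horizontal or vertical chord of a cell \emph{light} if the integral of $\phi_t$ along it is less than $t^2/8$. Call a point of a cell $P$ \emph{good} if the horizontal chord through it is light and $P$ has some light vertical chord. By Fubini's theorem, the horizontal chords that are not light cover an area at most $8\rho t^{-2}\int_P\phi_t$. If no vertical chord is light, the same quantity bounds the area of all of $P$. So the points that are not good have total area at most $256\rho/(nt)\le\frac18$.

Let $z,z'$ be good points of one cell, with $\phi(z)\le t/2$. They are joined by a path along three light chords, on which $\int\phi_t<3t^2/8$. If $\phi$ reached $t$ on this path, the Lipschitz bound would give $\int\phi_t\ge\int_{t/2}^ts\dd s=3t^2/8$ before it first did so. Hence $\phi=\phi_t$ along the path, and
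\begin{equation}\label{eq:good}
  \abs{E(z)-E(z')}<3t^2/8\,.
\end{equation}

\emph{Recursion.} Divide the unit square again, into squares of side $t^2$, and keep those that meet $Z$. On each of them $\phi\le2^{-n}+\sqrt2\,t^2\le t/2$, so $E$ oscillates by at most $t^2/4$. By \eqref{eq:good}, those that contain a good point are mapped into $\rho^{-2}$ intervals of length $t^2$, one for each cell. The others have total area at most $\frac18$, and we apply the scaling bound to them. Since $n-2j\ge n/2$,
\[
  M(n)\le\frac{2^{24}}{n^2}+\frac18\,M\bigl(\lceil n/2\rceil\bigr)\,,
\]
and the claim follows by induction.
\end{proof}

Consider now a planar trajectory, scaled to have diameter $1$. It lies in a unit square, and $e_0\le\half$. Let $n=\lceil\frac14\log_2\kappa\rceil$. The set $V$ of levels where $\sqrt{u(e)}\le2^{-n}$ has measure at most $M(n)$. Splitting \eqref{eq:length} along $V$, and using that $e^{-1/2}$ is decreasing,
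\begin{equation}\label{eq:planar}
  \ell\le2^ne_0+\int_V\frac{\dd e}{\sqrt{2\mu e}}\le\kappa^{1/4}+\sqrt{2\kappa M(n)}\,.
\end{equation}
Thus $\xi_2(\kappa)=O(\sqrt\kappa/\log\kappa)$.

\subsection{Folding a trajectory}

The lower bounds come from a self-similar construction in the spirit of Whitney's function, which is nonconstant on an arc of critical points \cite{whitney}. Here the arc must be a gradient line, and no critical point may be created.

Write $w=(x,y)\in\R\times\R^{d-1}$ with $d\in\{2,3\}$, let $Q=[-1,1]^d$, and call $[-1,1]\times\{0\}$ its \emph{axis}. A \emph{pattern} consists of a smooth $\psi\colon Q\to[-1,1]$ and of $N\ge4$ similarities $T_i$, of a common ratio $\lambda\in[N^{-1},N^{-1/2}]$, which map $Q$ onto disjoint cubes $Q_i$ in its interior. We require, for constants $0<c_0\le1\le K$:
\begin{itemize}
\item[(P1)] $c_0\le\abs{\nabla\psi}\le K$ and $\norm{D^2\psi}\le K^2$.
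\item[(P2)] $\psi(T_i(x,y))=a_i+bx$ on $Q$, where $b>0$ and the intervals $I_i=[a_i-b,a_i+b]$ are disjoint subsets of $(-1,1)$.
\item[(P3)] A gradient line $\Gamma$ of $\psi$ runs from $(-1,0)$ to $(1,0)$ and meets each $Q_i$ exactly in the image of the axis under $T_i$.
\item[(P4)] $\psi=x$ near the faces $x=\pm1$. The collar $\{\abs y_\infty\ge1-1/K\}$ misses $\Gamma$ and the $Q_i$, and on it $\partial_x\psi\ge c_0$.
\end{itemize}

\begin{proposition}\label{prop:fold}
Given a pattern and $k\ge1$, some $E\in\PL_d(CK^2\lambda^{-2k})$ has a flow trajectory of diameter at most $C$ and length at least $(N\lambda)^k$. The constant $C$ depends only on $c_0$ and the intervals $I_i$.
\end{proposition}

\begin{proof}
\emph{Profiles.} Fix a smooth nondecreasing $\sigma$, equal to $0$ on $(-\infty,-\half]$ and to $1$ on $[\half,\infty)$. Fix a smooth $0\le\theta_0\le1$, compactly supported in $(-1,1)$ and equal to $1$ on every $I_i$. Put $\theta=1+(\lambda/b-1)\theta_0$; then $\theta\ge1$, since $b<1/N\le\lambda$. Define
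\[
  h_k(x)=\lambda^kx+H_k\sigma(x)\,,\qquad H_0=0\,,\qquad
  H_{k+1}=N\lambda^2H_k+\lambda^{k+1}\int_{-1}^1(\theta-1)\,.
\]
As $N\lambda^2\le1$ and $\lambda\le\half$, we have $0\le H_k\le2/b$. Define $f_k$ on $[-1,1]$ by $f_k(-1)=h_{k+1}(-1)$ and
\[
  f_k'(x)=\lambda^{k+1}\theta(x)+\frac{\lambda^2H_k}b\sum_i\sigma'\Bigl(\frac{x-a_i}b\Bigr)\,.
\]
The choice of $H_{k+1}$ makes $f_k=h_{k+1}$ near both endpoints. Both functions have derivative at least $\lambda^{k+1}$ and $C^2$ norm at most $C$. Moreover
\begin{equation}\label{eq:match}
  f_k(a_i+bx)-\lambda^2h_k(x)\quad\hbox{is constant on }[-1,1]\,.
\end{equation}

\emph{Iteration.} Let $0\le\chi(y)\le1$ be smooth, equal to $1$ off the collar and to $0$ near $\abs y_\infty=1$, with $\norm{D^j\chi}\le CK^j$ for $j=1,2$. Set $G_0=x$ and
\[
  G_{k+1}=\chi\,f_k(\psi)+(1-\chi)\,h_{k+1}(x)+\lambda^2\sum_i(G_k-h_k)\circ T_i^{-1}\,,
\]
the $i$-th summand being zero outside $Q_i$. We claim that:
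\begin{itemize}
\item[(i)] $G_k$ is smooth and equals $h_k(x)$ near $\partial Q$;
\item[(ii)] $\abs{\nabla G_k}\ge c_0\lambda^k$ and $\norm{D^2G_k}\le CK^2$;
\item[(iii)] a gradient line $\Gamma_k\subset Q$ of $G_k$, of length at least $(N\lambda)^k$, joins $(-1,0)$ to $(1,0)$.
\end{itemize}
This is clear for $k=0$; assume it for $k$. Then (i) for $k+1$ follows from (P4), since $G_k-h_k$ vanishes near $\partial Q$.

By \eqref{eq:match}, on $Q_i$ the function $G_{k+1}$ differs from $\lambda^2G_k\circ T_i^{-1}$ by a constant. So it inherits (ii) there, with the same Hessian bound. Outside the $Q_i$ the Hessian bound follows from (P1), with a constant independent of $k$. For the gradient outside the $Q_i$, we have $\nabla G_{k+1}=f_k'(\psi)\nabla\psi$ off the collar, and $\partial_xG_{k+1}\ge c_0\lambda^{k+1}$ on it.

The same formulas show that replacing each $\Gamma\cap Q_i$ by $T_i(\Gamma_k)$ turns $\Gamma$ into a gradient line of $G_{k+1}$. This gives (iii).

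\emph{Extension.} We extend $h=2+h_k$ from $[-1,1]$ to a $C^1$ function on $\R$. To the right of $1$ we take $h''=1$. Going left from $-1$, we take $h''=-1$ until $h'^2=2h$, and then continue with the matching parabola $\half(x-x_*)^2$. Then $\abs{x_*}\le C$ and $h'^2\ge\lambda^{2k}h/C$ on $\R$. Let $E=2+G_k$ on $Q$ and $E=h(x)$ elsewhere. Since $G_k$ has no critical points, its extrema lie on $\partial Q$, so $1\le E\le C$ on $Q$. Thus \eqref{eq:PL} holds with $L=CK^2$ and $\mu=\lambda^{2k}/C$. The flow from $(1,0)$ runs backwards through $\Gamma_k$, and then straight to $(x_*,0)$.
\end{proof}

\subsection{Existence of patterns, and end of the proof}

\begin{lemma}\label{lem:soft}
Let $\Gamma$ be the image of the axis under a diffeomorphism $\Phi$ of $Q$ which is the identity near $\partial Q$. Let $R_1,\dots,R_N$ be disjoint congruent closed coordinate cubes in the interior of $Q$, with centres $(x_i,y_i)$, such that near $R_i$ the curve $\Gamma$ coincides with the line $y=y_i$. Then there is a smooth $\psi\colon Q\to[-1,1]$ without critical points, equal to $x$ near $\partial Q$, which has $\Gamma$ as a gradient line. On each $R_i$ it is an affine function of $x$, and the $N$ slopes have the same absolute value.
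\end{lemma}

\begin{proof}
Let $\psi_0=\bigl(x+\chi_0(y)(\tau(x)-x)\bigr)\circ\Phi^{-1}$. Here $0\le\chi_0\le1$ is a cutoff with $\chi_0(0)=1$, and $\tau$ is a diffeomorphism of $[-1,1]$ equal to the identity near the ends. Then $\psi_0$ has no critical points. We choose $\tau$ so that the arclength derivative of $\psi_0$ equals one small positive constant on all the segments $\Gamma\cap R_i$.

Let $\pi$ be the nearest-point projection onto $\Gamma$. In a thin tube around $\Gamma$, both $\psi_0$ and $\psi_0\circ\pi$ have positive derivative at $w$ in the direction of the tangent at $\pi(w)$, while $\dist(\cdot,\Gamma)$ has zero derivative in that direction. We interpolate between them by a cutoff function of the distance. The result $\psi_1$ has no critical points, and equals $\psi_0\circ\pi$ near $\Gamma$ and $x$ near $\partial Q$. In particular it depends only on $x$ near the straight parts of $\Gamma$ through the $R_i$.

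Finally, let $\chi_i$ be a cutoff equal to $1$ on $R_i$ and supported close to it. Let $\Theta$ be the flow of the field $-\sum_i\chi_i\cdot(0,y-y_i)$ at a large time. It preserves $x$, fixes $\Gamma$, and squeezes each $R_i$ into the set where $\psi_1=\psi_0\circ\pi$. So $\psi=\psi_1\circ\Theta$ is affine on each $R_i$, and still equals $\psi_0\circ\pi$ near $\Gamma$, which is therefore a gradient line. Its extrema lie on $\partial Q$, so its range is $[-1,1]$.
\end{proof}

Since $\psi$ is strictly monotone along $\Gamma$, the intervals $\psi(R_i)$ are disjoint subsets of $(-1,1)$.

\emph{Dimension three.} Take $N=16$, $\lambda=\frac14$, and sixteen cubes $Q_i$ of side $\half$ with centres in $\{0,\pm\frac23\}^3$. Sixteen tiny cubes centred on the axis can be translated to these centres one at a time, without collisions, and then dilated. By the isotopy extension theorem \cite[Chapter~8]{hirsch}, some diffeomorphism $\Phi$, the identity near $\partial Q$, maps them onto the $Q_i$ and is a homothety near each of them. Lemma~\ref{lem:soft} with $R_i=Q_i$ gives a pattern, with $c_0$ and $K$ provided by compactness. By Proposition~\ref{prop:fold},
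\begin{equation}\label{eq:three}
  \xi_3(C\,16^k)\ge4^k/C\,.
\end{equation}

\emph{Dimension two.} Now $N\lambda^2=1$ would leave no room between the squares, and we must track $K$ as the gaps close. Let $\bar\Gamma$ be the polygonal line with successive vertices
\begin{gather*}
  (-1,0),\ (-0.9,0),\ (-0.9,-\half),\ (0.8,-\half),\ (0.8,0),\\
  (-0.8,0),\ (-0.8,\half),\ (0.9,\half),\ (0.9,0),\ (1,0),
\end{gather*}
each corner being smoothly rounded within distance $0.01$. It is an embedded arc in a square, so by the smooth Schoenflies theorem it is the image of the axis under a diffeomorphism as in Lemma~\ref{lem:soft}. Apply the lemma to the nine squares of side $0.4$ with centres in $\{0,\pm\half\}^2$, and call the result $\bar\psi$.

Let $0<\delta\le\half$ and $\lambda=(1-\delta)/3$. Choose increasing diffeomorphisms $\alpha_1,\alpha_2$ of $[-1,1]$, equal to the identity near the ends, such that:
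\begin{itemize}
\item both map the intervals of radius $\lambda$ around $0,\pm\frac23$ onto the intervals of radius $0.2$ around $0,\pm\half$, centre to centre, and $\alpha_1$ is affine on each of them;
\item $\alpha_1'=1/\delta$ where $0.78\le\abs{\alpha_1}\le0.92$, and $\alpha_2'=1/\delta$ where $\alpha_2$ is within $0.02$ of $\{0,\pm\half\}$;
\item $1/C\le\alpha_j'\le C/\delta$ and $\abs{\alpha_j''}\le C/\delta^2$.
\end{itemize}
The gaps have length at least $\delta/3$, so these conditions can be met by smoothing piecewise affine maps whose pieces all have length at least $\delta/C$.

Put $\psi(x,y)=\bar\psi(\alpha_1(x),\alpha_2(y))$, and let $\Gamma$ be the preimage of $\bar\Gamma$. On its horizontal parts $\partial_y\psi=0$, on its vertical parts $\partial_x\psi=0$, and near its corners $(\alpha_1,\alpha_2)$ is a homothety. So $\Gamma$ is a gradient line of $\psi$. Let the $T_i$ map $Q$ onto the nine squares of side $2\lambda$ with centres in $\{0,\pm\frac23\}^2$, with a half turn in the middle row. We obtain a pattern with $N=9$ and $K=C/\delta$, in which $c_0$ and the $I_i$ do not depend on $\delta$. Take $\delta=1/k$ with $k\ge2$, so that $(1-\delta)^k\ge\frac14$. Proposition~\ref{prop:fold} gives
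\begin{equation}\label{eq:two}
  \xi_2(Ck^2\,9^k)\ge3^k/C\,.
\end{equation}
Since $\xi_d(\kappa)\ge1$ is nondecreasing in both $\kappa$ and $d$, \eqref{eq:three} and \eqref{eq:two} prove the lower bounds. \qed

\section{Comparison with the earlier bounds}\label{sec:compare}

The classical estimate $\ell\le\sqrt\kappa\,r$ has the right order, but it is too large by a factor tending to $\sqrt2$. Its two ingredients, $u=2\mu e$ and $e_0=Lr^2/2$, can each be attained, and \eqref{eq:budget} shows that for $\kappa>1$ they cannot be attained together. The factor $\sqrt d$ in the lower bound of \cite{gupta} belongs to their construction, since two variables already give the full length. Dimension enters only when the trajectory is confined, and then it costs one logarithm, in the plane.

\begin{remark}[linear convergence]
A second gap in \cite{gupta} concerns risks with $L$-Lipschitz gradient whose flow satisfies $\dist(w(t),S)\le A\exp(-\gamma t)\,r$, with $A\ge1$. There the upper bound is $\ell\le(AL/\gamma)\,r$, and the lower bound for $A=1$ is $\widetilde\Omega(\gamma^{-1/2})$. The square root is correct. Indeed $e(t)\le\half Lr^2\min\{1,A^2\exp(-2\gamma t)\}$. With $W(t)=\max\{1,\exp(\gamma t)/A\}$, integration by parts gives $\int W\abs{\dot w}^2\dd t=e_0+\int W'e\dd t\le Lr^2$, and hence
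\[
  \ell^2\le Lr^2\int_0^\infty\frac{\dd t}W=(1+\log A)\,\frac L\gamma\,r^2\,.
\]
For the risk of Proposition~\ref{prop:ridge}, the distance $(sx-c\abs y)_+$ to $S$ decays at rate at least $\mu$ from every initial point. So with $A=1$ and $\gamma=\mu$ that example has $\ell^2\ge Lr^2/(2\gamma)$.
\end{remark}

\begin{remark}[Sard's theorem]
A Lipschitz gradient is the borderline regularity for Sard's theorem in the plane. The critical values form a null set \cite{bates}, but Yomdin's entropy estimate for nearly critical values \cite{yomdin} gives only $M(n)=O(1)$. Proposition~\ref{prop:sard} supplies the rate, and the rate is exact: \eqref{eq:planar} with $\kappa=2^{4n}$, together with the lower bound on $\xi_2$, gives $M(n)\ge1/(Cn^2)$ for large $n$.
\end{remark}

\begin{remark}
Three things are not determined here. For the flow, the worst value of $\ell^2/r^2-\kappa/2$ lies in $[\half,1]$, and we know it exactly only at $\kappa=1$. Steps longer than $1/L$ are not covered by Lemma~\ref{lem:step}. Finally, Theorem~\ref{thm:confined} is proved for the flow only, since its lower bounds use a curved gradient line, which gradient descent need not follow.
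\end{remark}

\end{document}
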